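\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage[hidelinks]{hyperref}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}
\numberwithin{equation}{section}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\pd}{\partial}
\newcommand{\ee}{\mathrm e}
\newcommand{\EE}{\mathsf E}
\newcommand{\VV}{\mathsf V}
\newcommand{\OO}{\mathsf O}
\newcommand{\oo}{\mathsf o}
\newcommand{\Op}{\mathsf O_p}
\newcommand{\op}{\mathsf o_p}
\newcommand{\TT}{\mathsf T}
\newcommand{\DD}{\mathsf D}
\newcommand{\sy}{\mathsf y}
\newcommand{\sz}{\mathsf z}
\newcommand{\mb}{\mathbf}
\newcommand{\bxi}{\boldsymbol\xi}
\newcommand{\pto}{\stackrel{p}{\to}}
\newcommand{\dto}{\stackrel{d}{\to}}
\newcommand{\tand}{\mathbin{\widetilde\land}}
\allowdisplaybreaks
\title{\textbf{A short proof of the small noise asymptotics for linear parabolic SPDEs in two space dimensions with an unknown damping parameter}}
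\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tonaki, Kaino and Uchida recently estimated all the parameters of a linear parabolic SPDE on the unit square, driven by a small noise of unknown smoothness, from observations on a space-time grid. They obtained convergence rates for the damping, diffusive and advective parameters, and joint asymptotic normality for the reaction parameter and a noise parameter. We give a short and self-contained proof of these results, for the same estimators. One heat kernel integral controls the bias, the variance and the effect of the initial value in the realized quadratic variations. Orthogonality of the sine functions on the grid then reduces the last estimation step to a Gaussian linear regression. The argument also replaces the fourteen balance conditions of the original limit theorem by a single weaker one.

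\begin{center}
\textbf{Keywords and phrases}
\end{center}
Aliasing, damping parameter, heat kernel, high frequency data, least squares, reaction parameter, small noise, stochastic partial differential equations
\end{abstract}

\section{Introduction}

A quantity that diffuses, drifts with a current and is disturbed at random is naturally described by a parabolic stochastic partial differential equation (SPDE). Temperature fields in oceanography and climate science are standard examples \cite{North,PO}. To use such a model one has to recover its coefficients from measurements on a grid, usually without knowing how smooth the noise is.

This paper concerns the equation
\begin{equation}\label{spde}
\mathrm dX_t=-A_\theta X_t\dd t+\epsilon\dd W_t^Q,\qquad
-A_\theta=\theta_2(\pd_y^2+\pd_z^2)+\theta_1\pd_y+\eta_1\pd_z+\theta_0,
\end{equation}
for $t\in[0,1]$ on $D=(0,1)^2$, with zero boundary values and a deterministic $X_0$. The noise is expanded in the eigenfunctions $e_l$ of $A_\theta$ as
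\begin{equation}\label{noise}
W_t^Q=\sum_{l\in\mathbb N^2}\mu_l^{-\alpha/2}e_lw_l(t),\qquad \mu_l=\pi^2|l|^2+\mu_0,
\end{equation}
where the $w_l$ are independent standard Brownian motions. The noise level $\epsilon\in(0,1)$ is known and tends to zero. The unknowns are $\theta=(\theta_0,\theta_1,\eta_1,\theta_2)\in\mathbb R^3\times(0,\infty)$, the shift $\mu_0>-2\pi^2$ and the damping parameter $\alpha\in(0,3)$. True values carry an asterisk.

Inference for SPDEs from their Fourier modes goes back to H\"ubner \textit{et al}.\ \cite{HKR}; see Cialenco \cite{Cia} for a survey. For discrete observations, Bibinger and Trabs \cite{BT} and Chong \cite{Chong} used temporal increments, and Hildebrandt and Trabs \cite{HT} used space-time increments. In two space dimensions and with $\alpha$ known, Tonaki \textit{et al}.\ worked first with temporal increments \cite{TKU23} and then with triple increments \cite{TKU25}. They treated the corresponding small noise problems, in which $\theta_0$ can be estimated consistently, in \cite{TKU24} and \cite{TKU26a}. Estimators of $\alpha$ were given by Bossert \cite{Bos} and Tonaki \textit{et al}.\ \cite{TKU26b}.

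Tonaki, Kaino and Uchida \cite{TKU} combined a small noise with an unknown $\alpha$. They estimate $\alpha$, then $(\theta_1,\eta_1,\theta_2)$, and finally $(\theta_0,\mu_0)$, each step using the output of the earlier ones. Their three theorems give rates for the first two steps and asymptotic normality for the last. The proof imports from \cite{TKU26a} a mean expansion and entrywise covariance bounds for triple increments, which rest on an analysis of double cosine series. It also imports the asymptotics of two contrast functions from \cite{TKU24,TKU26a}. It then follows each plug-in error through both contrasts, their gradients and their Hessians.

In this paper we prove all three theorems directly from the definition of the model. The proof rests on three observations.
\begin{enumerate}
\item Up to a factor $2$, the covariance matrix of the triple increments is dominated by a block diagonal matrix with one block for each time step. This block is an integral of tensor products of one-dimensional heat kernel matrices, and the same scalar integral bounds its norm and the error in its diagonal. No decay of the correlations between triple increments has to be established.
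\item The first contrast is a least squares criterion whose regression function has an affine logarithm. Comparing its values at the estimator and at the true parameter gives the rate in one step.
\item Orthogonality of the sine functions on the observation grid bounds the error of the approximate coordinate process so well that the Schwarz inequality handles every term in which this error appears. The second contrast is a Gaussian autoregressive likelihood and is minimized explicitly. The limit law comes from a normal variable and an independent chi-square variable.
\end{enumerate}
We never expand a contrast function, and we need no martingale limit theorem.

The estimators, their rates and their limit law are due to \cite{TKU}, and the orders of the moment bounds behind Proposition \ref{prop} were found in \cite{TKU26a}. The tools are also known. Spectral norms and row sums were applied to quadratic variations of SPDEs in \cite[Section 3]{HT}. The grid inner product and its aliasing relations were used by Hildebrandt \cite{Hil} to simulate the one-dimensional equation, building on Davie and Gaines \cite{DG}. The comparison in the second observation is the basic inequality of least squares theory \cite{vdG}. The gamma integral for fractional powers, the method of images and the autoregressive form of the Ornstein--Uhlenbeck likelihood are classical. Our contribution is the proof assembled from these tools and the weaker balance conditions that it yields.

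Section \ref{sec2} fixes the setting. Section \ref{sec3} recalls the estimators, states the results and compares them with those of \cite{TKU}. Section \ref{sec4} contains the proofs.

\section{Preliminaries}\label{sec2}

The setting is that of \cite{TKU}.

\subsection{Eigenfunctions and eigenvalues}
Put $\kappa=\theta_1/\theta_2$, $\eta=\eta_1/\theta_2$ and $\lambda_0=\theta_2(\kappa^2+\eta^2)/4-\theta_0$. For $l=(l_1,l_2)\in\mathbb N^2$ we have $A_\theta e_l=\lambda_le_l$, where
\[
e_l(y,z)=2\sin(\pi l_1y)\sin(\pi l_2z)\,\ee^{-(\kappa y+\eta z)/2},\qquad
\lambda_l=\theta_2\pi^2|l|^2+\lambda_0 .
\]
The $e_l$ form an orthonormal basis for $\langle f,g\rangle=\iint_Dfg\,\ee^{\kappa y+\eta z}\dd y\dd z$. Throughout, $\lambda_{(1,1)}^*>0$. Hence $\lambda_l^*$ and $\mu_l^*$ are bounded above and below by positive multiples of $|l|^2$.

\subsection{Mild solution and coordinate processes}
The mild solution of \eqref{spde} is $X_t=\sum_lx_l(t)e_l$, with the independent Ornstein--Uhlenbeck coordinates
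\begin{equation}\label{OU}
x_l(t)=\ee^{-\lambda_lt}x_l(0)+\epsilon\mu_l^{-\alpha/2}\int_0^t\ee^{-\lambda_l(t-s)}\dd w_l(s),\qquad x_l(0)=\langle X_0,e_l\rangle .
\end{equation}

\subsection{Observations}
The data are the values $X_{t_i}(y_j,z_k)$ at $t_i=i\Delta=i/N$, $y_j=j/M_1$ and $z_k=k/M_2$ in $[0,1]$. We write $M=M_1\land M_2$. Two subsamples are used.

The first keeps all times and thins the spatial grid. Fix $b\in(0,1/2)$, and let $m=m_1^2$ and $\delta=(1-2b)/m_1$. The points $\widetilde y_j=b+j\delta$ and $\widetilde z_k=b+k\delta$, $0\le j,k\le m_1$, are assumed to lie on the observation grid. The ratio $r=\delta/\sqrt\Delta\in(0,\infty)$ is held fixed, so $m/N$ is constant. The midpoints are $\overline y_j=\widetilde y_j-\delta/2$ and $\overline z_k=\widetilde z_k-\delta/2$.

The second keeps all spatial points and thins the times. For $n\le N$, let $\Delta_n=\lfloor N/n\rfloor/N$ and $t_i^n=i\Delta_n$, $0\le i\le n$. The last time used is $\mathcal T_n=n\Delta_n\in(1/2,1]$.

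\subsection{Some notation}
For $h\in(0,1)$ and $a,c>0$, the symbol $h^{a\tand c}$ means $h^{a\land c}$ if $a\ne c$, and $h^c\log(1/h)$ if $a=c$. For $L>1$ we put $L^{a\tand c}=1/(1/L)^{a\tand c}$. We write $\mathbb N_0=\mathbb N\cup\{0\}$.

\section{Main results}\label{sec3}

Fix $\alpha_0\in(0,3)$. The following assumptions are those of \cite{TKU}.
\begin{description}
\item[{[A1]}] $X_0$ is deterministic and $\|A_\theta^{(1+\alpha_0)/2}X_0\|^2=\sum_l\lambda_l^{1+\alpha_0}x_l(0)^2<\infty$.
\item[{[A2]}] $x_\ell(0)\ne0$ for some $\ell=(\ell_1,\ell_2)\in\mathbb N^2$, which is fixed from now on.
\item[{[B]}] $\epsilon^2N^{1+\alpha_0-\alpha^*}/\log N\to\infty$.
\end{description}
The rates, called $R^{\mathrm{damp}}_{\alpha^*,\alpha_0}$ and $R^{\mathrm{coef}}_{\alpha^*,\alpha_0}$ in \cite{TKU}, are
\[
R_1=\frac{\sqrt{mN}}{\Lambda},\qquad R_2=\frac{R_1}{\log N},\qquad\text{where}\quad
\Lambda=\Delta^{-\alpha^*}\bigl(\Delta^{\alpha^*\tand2}\lor\epsilon^{-2}\Delta^{\alpha_0}\bigr).
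\]
We have $\Lambda\ge1$ for $N\ge4$, so $R_1=\OO(N)$. Since $\alpha^*<3$, [B] implies $R_2\to\infty$.

The parameter spaces $\Xi_\alpha\subset(0,3)$, $\Xi_\vartheta\subset\mathbb R^2\times(0,\infty)$ and $\Xi_\lambda,\Xi_\mu\subset(0,\infty)$ are compact and convex. Their interiors contain $\alpha^*$, $\vartheta^*=(\kappa^*,\eta^*,\theta_2^*)$, $\lambda_\ell^*$ and $\mu_\ell^*$, respectively.

\subsection{Estimation of $\alpha$}
Let $T_{i,j,k}X$ be the triple increment of $X$, that is, its difference in each of the three variables, over the box $[t_{i-1},t_i]\times[\widetilde y_{j-1},\widetilde y_j]\times[\widetilde z_{k-1},\widetilde z_k]$. Let $\widehat T_{i,j,k}X$ be the triple increment over $[t_{i-1},t_{i+3}]\times[\widetilde y_{j-1},\widetilde y_{j+1}]\times[\widetilde z_{k-1},\widetilde z_{k+1}]$. Define
\[
S_1=\sum_{j,k=1}^{m_1-1}\sum_{i=1}^{N-3}(\widehat T_{i,j,k}X)^2,\qquad
S_2=\sum_{j,k=1}^{m_1-1}\sum_{j',k'=0}^1\sum_{i=1}^N(T_{i,j+j',k+k'}X)^2,\qquad
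\widehat\alpha=\frac{\log(4S_1/S_2)}{\log4}.
\]
Thus $S_2$ gives the weight $1$ to corner cells, $2$ to other boundary cells and $4$ to interior cells, as does the four-term expression for it in \cite{TKU}.

\begin{thm}\label{th1}
Under {\rm[A1]} and {\rm[B]}, $R_1(\widehat\alpha-\alpha^*)=\Op(1)$ as $N\to\infty$ and $\epsilon\to0$.
\end{thm}

\subsection{Estimation of $\theta_1$, $\eta_1$ and $\theta_2$}
With the Bessel function $J_0(x)=\frac1{2\pi}\int_0^{2\pi}\cos(x\cos\varphi)\dd\varphi$, let
\begin{equation}\label{phi}
B(x)=J_0(\sqrt2x)-2J_0(x)+1,\qquad
\phi_{r,\alpha}(\theta_2)=\frac{2}{\pi\theta_2^{1-\alpha}}\int_0^\infty\frac{1-\ee^{-x^2}}{x^{1+2\alpha}}B\Bigl(\frac{rx}{\sqrt{\theta_2}}\Bigr)\dd x .
\end{equation}
Let $\widehat\vartheta=(\widehat\kappa,\widehat\eta,\widehat\theta_2)$ minimize
\[
U(\kappa,\eta,\theta_2)=\frac1m\sum_{j,k=1}^{m_1}\biggl\{\frac1{\epsilon^2N\Delta^{\widehat\alpha}}\sum_{i=1}^N(T_{i,j,k}X)^2-\phi_{r,\widehat\alpha}(\theta_2)\ee^{-\kappa\overline y_j-\eta\overline z_k}\biggr\}^2
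\]
over $\Xi_\vartheta$, and put $\widehat\theta_1=\widehat\kappa\widehat\theta_2$ and $\widehat\eta_1=\widehat\eta\widehat\theta_2$.

\begin{thm}\label{th2}
Under {\rm[A1]} and {\rm[B]}, $R_2(\widehat\vartheta-\vartheta^*)=\Op(1)$ as $N\to\infty$ and $\epsilon\to0$. Consequently,
\[
R_2\bigl(\widehat\theta_1-\theta_1^*,\ \widehat\eta_1-\eta_1^*,\ \widehat\theta_2-\theta_2^*\bigr)=\Op(1).
\]
\end{thm}

\subsection{Estimation of $\theta_0$ and $\mu_0$}
With $D_{j,k}=(y_{j-1},y_j]\times(z_{k-1},z_k]$, the coordinate $x_\ell$ is approximated by
\begin{equation}\label{xhat}
\widehat x(t)=\sum_{j=1}^{M_1}\sum_{k=1}^{M_2}X_t(y_j,z_k)\iint_{D_{j,k}}2\sin(\pi\ell_1y)\sin(\pi\ell_2z)\,\ee^{(\widehat\kappa y+\widehat\eta z)/2}\dd y\dd z .
\end{equation}
Put $s_n(\lambda)=(1-\ee^{-2\lambda\Delta_n})/(2\lambda)$, and let $(\widehat\lambda,\widehat\mu)$ minimize
\[
V(\lambda,\mu)=\sum_{i=1}^n\frac{\bigl(\widehat x(t_i^n)-\ee^{-\lambda\Delta_n}\widehat x(t_{i-1}^n)\bigr)^2}{\epsilon^2s_n(\lambda)\mu^{-\widehat\alpha}}+n\log\frac{s_n(\lambda)\mu^{-\widehat\alpha}}{\Delta_n}
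\]
over $\Xi_\lambda\times\Xi_\mu$. The last two estimators are
\[
\widehat\theta_0=-\widehat\lambda+\widehat\theta_2\Bigl(\frac{\widehat\kappa^2+\widehat\eta^2}4+\pi^2|\ell|^2\Bigr),\qquad
\widehat\mu_0=\widehat\mu-\pi^2|\ell|^2 .
\]
Their limit law involves
\[
G(\mathcal T)=\frac{1-\ee^{-2\lambda_\ell^*\mathcal T}}{2\lambda_\ell^*}(\mu_\ell^*)^{\alpha^*}x_\ell(0)^2,\qquad
H=\frac{(\alpha^*)^2}{2(\mu_\ell^*)^2},\qquad
\mathcal I=\operatorname{diag}\bigl(G(1)^{-1},H^{-1}\bigr).
\]
All the plug-in errors will be measured by the single number
\[
\rho=\frac1{R_2}+\frac{\sqrt n}{M}.
\]
We use one balance condition for consistency and a stronger one for asymptotic normality.
\begin{description}
\item[{[D1]}] $\rho^2\bigl(n\epsilon^2+(n\epsilon^2)^{-1}\bigr)\to0$.
\item[{[D2]}] $\rho^2(n+\epsilon^{-2})\to0$.
\end{description}

\begin{thm}\label{th3}
Assume {\rm[A1]}, {\rm[A2]} and {\rm[B]}, and let $n\to\infty$ and $\epsilon\to0$. Under {\rm[D1]},
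$(\widehat\theta_0,\widehat\mu_0)\pto(\theta_0^*,\mu_0^*)$. Under {\rm[D2]},
\begin{equation}\label{clt}
\Bigl(\epsilon^{-1}\sqrt{G(\mathcal T_n)}\,(\widehat\theta_0-\theta_0^*),\ \sqrt{nH}\,(\widehat\mu_0-\mu_0^*)\Bigr)\dto\mathrm N(0,I_2).
\end{equation}
In particular, when $\mathcal T_n\to1$,
\begin{equation}\label{clt1}
\bigl(\epsilon^{-1}(\widehat\theta_0-\theta_0^*),\ \sqrt n(\widehat\mu_0-\mu_0^*)\bigr)\dto\mathrm N(0,\mathcal I).
\end{equation}
\end{thm}

\begin{rmk}\label{rmk1}
Theorems \ref{th1} and \ref{th2} are Theorems 3.1 and 3.2 of \cite{TKU}. Theorem \ref{th3} compares with Theorem 3.3 there as follows.
\begin{itemize}
\item[(i)] The balance conditions of \cite{TKU} can be grouped as
\begin{description}
\item[{[C1]}] (i) $(n^3\epsilon^2\lor\epsilon^{-4})\Delta_n^{\alpha_0\tand2}=\oo(R_2^2)$;
(ii) $(n^3\epsilon^4\lor\epsilon^{-2}\lor n^2)\Delta_n^{\alpha^*\tand1}=\oo(R_2^2)$;
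(iii) $\epsilon^{-1}=\oo(R_2)$.
\item[{[C2]}] (i) $n^3\epsilon^2\lor\epsilon^{-4}=\oo(M^{(2\alpha_0)\tand2})$;
(ii) $n^3\epsilon^4\lor\epsilon^{-2}=\oo(M^{(2\alpha^*)\tand2})$;
(iii) $n^{3/2}=\oo(M^{(2\alpha^*)\tand2})$.
\item[{[C3]}] (i) $n\epsilon^2\lor(n\epsilon^2)^{-1}=\oo(R_1)$;
(ii) $\sqrt n=\oo(R_1)$.
\end{description}
Consistency is stated there under [C1]-(i), (ii), [C2]-(i), (ii) and [C3]-(i), and asymptotic normality under the whole list. By Lemma \ref{lem_bal}, these two sets of conditions imply [D1] and [D2], respectively. Our conditions can be much weaker. For instance, if $n=\epsilon^{-2}$ and $\alpha^*<3/4$, then [C2]-(iii) requires $M/n^{3/(4\alpha^*)}\to\infty$, while [D2] asks of $M$ only that $M/n\to\infty$.

\item[(ii)] In \cite{TKU}, \eqref{clt1} is stated with the convention $\mathcal T_n\to1$ left implicit. It holds if $n=\oo(N)$, or if $n$ divides $N$ as in the simulations there. By \eqref{clt} it is necessary for \eqref{clt1}, and it does not follow from the other conditions. Indeed, for $\alpha^*=1/2$, $\alpha_0=5/2$, $\epsilon=N^{-1/2}$, $n=\lceil2N/3\rceil$ and $M\ge N^2$, the conditions [B] and [C1]--[C3] hold while $\mathcal T_n\to2/3$. Formula \eqref{clt} covers every choice of $n$.
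\end{itemize}
\end{rmk}

\section{Proofs}\label{sec4}

We use the following conventions.
\begin{enumerate}
\item Asterisks are dropped. Parameters take their true values, and trial values are marked with a prime.
\item We write $f\lesssim g$ or $f=\OO(g)$ if $|f|\le Cg$, and $f\asymp g$ if $f\lesssim g\lesssim f$. The constants may depend on the true parameters, the parameter spaces, $X_0$, $\alpha_0$, $\ell$, $b$ and $r$, but not on $\epsilon$, the sample sizes or running indices.
\item $|\cdot|$ is the Euclidean norm of a vector and $\|\cdot\|$ is the operator norm of a matrix. For a symmetric matrix, the latter is at most the largest absolute row sum.
\item For $\nu\in\mathbb N_0^2$ we put $\nu!=\nu_1!\,\nu_2!$.
\end{enumerate}
Conditions [A1] and [B] are in force, and $N$ is large.

\subsection{Proof of Theorem \ref{th1}}

We begin with the dependence on time. Take equidistant times $\tau_i=\tau_0+ih\in[0,1]$, $0\le i\le K$, and write $\DD_iv=v(\tau_i)-v(\tau_{i-1})$ for $1\le i\le K$. For a bounded deterministic sequence $c=(c_l)$ and $\beta>0$, put
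\[
X^c(t)=\sum_lc_lx_l(t),\qquad
\mathcal E_\beta(c)=\sum_l\frac{1-\ee^{-\lambda_lh}}{\lambda_l\mu_l^\beta}\,c_l^2 .
\]
Let $\underline\alpha=\alpha\land\alpha_0$. Part (1) of the next lemma shows in particular that the series $X^c(t)$, and so the point values of $X_t$, converge in mean square.

\begin{lem}\label{lem_time}
For bounded deterministic sequences $c,c^1,\dots,c^K$,
\begin{itemize}
\item[(1)] $\sup_t\EE[X^c(t)^2]\lesssim\sum_lc_l^2|l|^{-2-2\underline\alpha}$;
\item[(2)] $\sum_i(\EE[\DD_iX^c])^2\lesssim\mathcal E_{\alpha_0}(c)$;
\item[(3)] $(K-1)\epsilon^2\mathcal E_\alpha(c)\le\sum_i\VV[\DD_iX^c]\le K\epsilon^2\mathcal E_\alpha(c)$;
\item[(4)] $\VV\bigl[\sum_i\DD_iX^{c^i}\bigr]\le2\epsilon^2\sum_i\mathcal E_\alpha(c^i)$.
\end{itemize}
\end{lem}

\begin{proof}
By [A1] and the Schwarz inequality, every sequence $(a_l)$ satisfies
\begin{equation}\label{CS}
\Bigl(\sum_l|a_lx_l(0)|\Bigr)^2\lesssim\sum_l\frac{a_l^2}{\lambda_l\mu_l^{\alpha_0}} .
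\end{equation}
By \eqref{OU}, the covariance of $x_l(s)$ and $x_l(t)$ is $\epsilon^2(\ee^{-\lambda_l|t-s|}-\ee^{-\lambda_l(t+s)})/(2\lambda_l\mu_l^\alpha)$. These two facts give (1).

Let $q_l=\ee^{-\lambda_lh}$, and let $f_l\in\mathbb R^K$ have the entries $f_{l,i}=\ee^{-\lambda_l\tau_i}-\ee^{-\lambda_l\tau_{i-1}}$. Then
\[
|f_l|^2\le\frac{(1-q_l)^2}{1-q_l^2}\le1-q_l .
\]
Taking $a_l=c_lf_{l,i}$ in \eqref{CS} and summing over $i$ gives (2). The covariance matrix of $(\DD_ix_l)_i$ is
\[
\frac{\epsilon^2}{2\lambda_l\mu_l^\alpha}\bigl(\Omega_l-f_lf_l^\TT\bigr),\qquad
(\Omega_l)_{ii'}=\begin{cases}2(1-q_l),&i=i',\\-(1-q_l)^2q_l^{|i-i'|-1},&i\ne i'.\end{cases}
\]
Taking traces and summing over the independent modes gives (3). The absolute row sums of $\Omega_l$ are at most $4(1-q_l)$, and subtracting $f_lf_l^\TT$ can only decrease the quadratic form. This gives (4).
\end{proof}

We turn to the dependence on space. Let $h\le1/2$ and $d=r\sqrt h$. An \emph{$h$-grid} consists of times $\tau_i$ as above and of points $\sy_j=\sy_0+jd$, $0\le j\le K_1$, and $\sz_k=\sz_0+kd$, $0\le k\le K_2$, in $[b,1-b]$. Let $\Box_{jk}$ denote the double increment over the cell $[\sy_{j-1},\sy_j]\times[\sz_{k-1},\sz_k]$. Let $(\overline\sy_j,\overline\sz_k)$ be the center of this cell, and put $F_{jk}=\ee^{-\kappa\overline\sy_j-\eta\overline\sz_k}$. Define a matrix indexed by the cells by
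\[
(\mb C_\beta)_{jk,j'k'}=\sum_l\frac{1-\ee^{-\lambda_lh}}{\lambda_l\mu_l^\beta}\,\Box_{jk}e_l\,\Box_{j'k'}e_l .
\]

\begin{lem}\label{lem_space}
For each $\beta\in(0,3)$, uniformly over $h$-grids and their cells,
\[
(\mb C_\beta)_{jk,jk}=h^\beta\phi_{r,\beta}(\theta_2)F_{jk}+\OO(h\cdot h^{\beta\tand2}),\qquad
\|\mb C_\beta\|\lesssim h^{\beta\tand2}.
\]
In particular, $(\mb C_\beta)_{jk,jk}\lesssim h^\beta$.
\end{lem}

\begin{proof}
\emph{Separation of variables.} Let
\[
P_t(y,y')=2\ee^{-\kappa(y+y')/2}\sum_{a=1}^\infty\ee^{-\pi^2a^2t}\sin(\pi ay)\sin(\pi ay'),
\]
and let $(\mb P_t)_{jj'}$ be the double increment of $P_t$ over $[\sy_{j-1},\sy_j]\times[\sy_{j'-1},\sy_{j'}]$. Define $\mb Q_t$ in the same way from $\eta$ and the $\sz_k$. The identity
\[
\frac{1-\ee^{-\lambda_lh}}{\lambda_l\mu_l^\beta}=\frac1{\Gamma(\beta)}\int_0^h\!\!\int_0^\infty s^{\beta-1}\ee^{-\lambda_lu-\mu_ls}\dd s\dd u
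\]
gives
\begin{equation}\label{sub}
\mb C_\beta=\frac1{\Gamma(\beta)}\int_0^h\!\!\int_0^\infty s^{\beta-1}\ee^{-\lambda_0u-\mu_0s}\,\mb P_t\otimes\mb Q_t\dd s\dd u,\qquad t=s+\theta_2u .
\end{equation}
We have $|\Box_{jk}e_l|\lesssim h|l|^2$, and $\sum_l|l|^4\ee^{-\mu_ls}$ decays exponentially on $s\ge1$. Hence the range $s\ge1$ contributes $\OO(h^3)$ to each entry of $\mb C_\beta$. As there are $\OO(1/h)$ cells, it contributes $\OO(h^2)$ to the norm.

\emph{One-dimensional bounds.} In the remaining range, $0<t\le1+\theta_2$. Put
\[
p_t(x)=\frac{\ee^{-x^2/(4t)}}{\sqrt{4\pi t}},\qquad
\psi_d(t)=2\bigl(p_t(0)-p_t(d)\bigr),\qquad
\omega(t)=\frac1t\Bigl(1\land\frac ht\Bigr).
\]
Note that $\psi_d(t)\lesssim\sqrt t\,\omega(t)$ and $h\lesssim h/t\lesssim\omega(t)$. We claim that
\begin{equation}\label{1d}
(\mb P_t)_{jj}=\ee^{-\kappa\overline\sy_j}\psi_d(t)+\OO(h/\sqrt t),\qquad \|\mb P_t\|\lesssim\sqrt{\omega(t)} .
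\end{equation}
The Poisson summation formula $\sum_{a\in\mathbb Z}p_t(x+2a)=\frac12+\sum_{a\ge1}\ee^{-\pi^2a^2t}\cos(\pi ax)$ yields
\[
P_t(y,y')=\ee^{-\kappa(y+y')/2}\sum_{a\in\mathbb Z}\bigl(p_t(y-y'+2a)-p_t(y+y'+2a)\bigr).
\]
For $y,y'\in[b,1-b]$, every argument other than $y-y'$ has modulus at least $2b$, and the moduli grow linearly in $|a|$. The sum of these terms therefore has a mixed derivative $\pd_y\pd_{y'}$ that is bounded uniformly in $t$. It contributes $\OO(h)$ to each entry of $\mb P_t$ and $\OO(\sqrt h)$ to each absolute row sum, which \eqref{1d} allows.

It remains to treat $P_t^0(y,y')=\ee^{-\kappa(y+y')/2}p_t(y-y')$. Its contribution to $(\mb P_t)_{jj}$ is
\[
2\ee^{-\kappa\overline\sy_j}\bigl(\cosh(\kappa d/2)p_t(0)-p_t(d)\bigr)=\ee^{-\kappa\overline\sy_j}\psi_d(t)+\OO(h/\sqrt t).
\]
For $t\le h$, its contribution to an absolute row sum is $\lesssim\sum_{a\in\mathbb Z}p_t(ad)\lesssim t^{-1/2}$. For $t>h$, we write each double increment as an integral of $\pd_y\pd_{y'}P_t^0$ and obtain the bound $d\int_{\mathbb R}(p_t+|p_t''|)\dd x\lesssim\sqrt h/t$. This proves \eqref{1d}, and the same argument applies to $\mb Q_t$.

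\emph{Integration.} For $s\le1$ we have $\ee^{-\lambda_0u-\mu_0s}=1+\OO(t)$ and $t\psi_d(t)^2\lesssim h\omega(t)$. So \eqref{1d} gives
\[
\ee^{-\lambda_0u-\mu_0s}(\mb P_t)_{jj}(\mb Q_t)_{kk}=F_{jk}\psi_d(t)^2+\OO(h\omega(t)),\qquad
\|\mb P_t\otimes\mb Q_t\|\lesssim\omega(t).
\]
Both assertions are thus governed by one integral. Splitting it at $s=h$ and rescaling the first part, we find
\[
\int_0^h\!\!\int_0^1s^{\beta-1}\omega(s+\theta_2u)\dd s\dd u
\le h^\beta\int_0^1\!\!\int_0^1\frac{s^{\beta-1}}{s+\theta_2u}\dd u\dd s+h^2\int_h^1s^{\beta-3}\dd s\lesssim h^{\beta\tand2}.
\]
Here the integral over the unit square is finite because integration in $u$ produces only a logarithm of $s$. The bound on $\|\mb C_\beta\|$ follows.

For the diagonal, we extend the integral of the main term $\psi_d(t)^2$ to all $s>0$. This costs $\OO(h^3)$, since $\psi_d(t)^2\lesssim h^2s^{-3}$ and $\beta<3$. Finally, $\psi_d(ht)^2=\psi_r(t)^2/h$ and Lemma \ref{lem_phi} below give
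\[
\frac1{\Gamma(\beta)}\int_0^h\!\!\int_0^\infty s^{\beta-1}\psi_d(s+\theta_2u)^2\dd s\dd u=h^\beta\phi_{r,\beta}(\theta_2).\qedhere
\]
\end{proof}

The two lemmas combine into the only fact about triple increments that we need.

\begin{prop}\label{prop}
On an $h$-grid with $h\in\{\Delta,4\Delta\}$, let $Z_{ijk}=\epsilon^{-1}h^{-\alpha/2}\DD_i\Box_{jk}X$. Uniformly over such grids and over deterministic weights $|a_{jk}|\le1$,
\[
\EE\biggl|\frac1{mN}\sum_{i,j,k}a_{jk}\bigl(Z_{ijk}^2-\phi_{r,\alpha}(\theta_2)F_{jk}\bigr)\biggr|\lesssim\frac1{R_1}.
\]
\end{prop}

\begin{proof}
The grid has at most $m$ cells, and $K\le1/h\le N$. Let $\Sigma$ be the covariance matrix of the Gaussian vector $Z=(Z_{ijk})$. For any vector $v=(v_{jk})$, the sequence $c_l=\sum v_{jk}\Box_{jk}e_l$ satisfies $X^c=\sum v_{jk}\Box_{jk}X$ and $\mathcal E_\beta(c)=v^\TT\mb C_\beta v$. Hence Lemma \ref{lem_time}-(2), (3), (4) and Lemma \ref{lem_space} give, in this order,
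\[
\sum_i(\EE Z_{ijk})^2\lesssim\Lambda,\qquad
\sum_i\VV[Z_{ijk}]=K\phi_{r,\alpha}(\theta_2)F_{jk}+\OO(\Lambda),\qquad
\|\Sigma\|\le2h^{-\alpha}\|\mb C_\alpha\|\lesssim\Lambda .
\]
By the first two bounds, the normalized sum in the statement has mean $\OO(\Lambda/N)=\OO(1/R_1)$. Let $\mb A$ be the diagonal matrix of the weights. The variance formula for Gaussian quadratic forms gives
\[
\VV[Z^\TT\mb AZ]=2\operatorname{tr}(\mb A\Sigma\mb A\Sigma)+4(\EE Z)^\TT\mb A\Sigma\mb A(\EE Z)
\le2mN\|\Sigma\|^2+4\|\Sigma\|\,|\EE Z|^2\lesssim mN\Lambda^2 .
\]
So the normalized sum has standard deviation $\OO(\Lambda/\sqrt{mN})=\OO(1/R_1)$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{th1}]
Let $g=m^{-1}\phi_{r,\alpha}(\theta_2)\sum_{j,k=1}^{m_1-1}\ee^{-\kappa\widetilde y_j-\eta\widetilde z_k}\asymp1$. Split the terms of $S_1$ into $16$ classes according to $i$ modulo $4$ and $j,k$ modulo $2$. Each class consists of the squared triple increments of a $4\Delta$-grid, with cell centers $(\widetilde y_j,\widetilde z_k)$. The sum $S_2$ is a weighted sum over a $\Delta$-grid. Proposition \ref{prop} therefore gives
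\begin{align*}
\frac{S_1}{\epsilon^2mN(4\Delta)^\alpha}&=\Bigl(1-\frac3N\Bigr)g+\Op(R_1^{-1}),\\
\frac{S_2}{4\epsilon^2mN\Delta^\alpha}&=\cosh\Bigl(\frac{\kappa\delta}2\Bigr)\cosh\Bigl(\frac{\eta\delta}2\Bigr)g+\Op(R_1^{-1}).
\end{align*}
Both factors in front of $g$ are $1+\OO(1/N)=1+\OO(R_1^{-1})$. The ratio of the left-hand sides is $4^{\widehat\alpha-\alpha}$, which is thus $1+\Op(R_1^{-1})$.
\end{proof}

From now on we work on the event $\{\widehat\alpha\in\Xi_\alpha\}$, whose probability tends to one.

\subsection{Proof of Theorem \ref{th2}}
Let $(f,g)_m=m^{-1}\sum_{j,k}(fg)(\overline y_j,\overline z_k)$, with norm $\|\cdot\|_m$. Put
\[
Y(\overline y_j,\overline z_k)=\frac1{\epsilon^2N\Delta^\alpha}\sum_{i=1}^N(T_{i,j,k}X)^2,\qquad
f_{\beta,\vartheta'}(y,z)=\phi_{r,\beta}(\theta_2')\ee^{-\kappa'y-\eta'z}.
\]
With $W=\Delta^{\alpha-\widehat\alpha}Y-f_{\widehat\alpha,\vartheta}$ and $g=f_{\widehat\alpha,\widehat\vartheta}-f_{\widehat\alpha,\vartheta}$, the inequality $U(\widehat\vartheta)\le U(\vartheta)$ reads
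\begin{equation}\label{basic}
\|g\|_m^2\le2(W,g)_m .
\end{equation}

We first bound the left side from below. By Lemma \ref{lem_phi}, $f_{\beta,\vartheta'}$ and $|\pd_{\theta_2'}\log\phi_{r,\beta}(\theta_2')|$ are bounded away from zero for $(\beta,\vartheta')\in\Xi_\alpha\times\Xi_\vartheta$ and $(y,z)\in D$. The Gram matrix of $1,y,z$ for $(\cdot,\cdot)_m$ converges to a positive definite matrix. Passing to logarithms, we obtain
\begin{equation}\label{lower}
\|g\|_m\gtrsim\Bigl\|\log\frac{\phi_{r,\widehat\alpha}(\widehat\theta_2)}{\phi_{r,\widehat\alpha}(\theta_2)}-(\widehat\kappa-\kappa)y-(\widehat\eta-\eta)z\Bigr\|_m\gtrsim|\widehat\vartheta-\vartheta| .
\end{equation}

For the right side, expand $g$ in powers of $y$ and $z$. Since $\phi$ is $C^1$ and the parameter spaces are compact, there is a constant $L$ such that the coefficient of $y^{\nu_1}z^{\nu_2}$ is $\OO(|\widehat\vartheta-\vartheta|L^{\nu_1+\nu_2}/\nu!)$. Hence
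\begin{equation}\label{upper}
|(W,g)_m|\lesssim|\widehat\vartheta-\vartheta|\,\mathcal N(W),\qquad
\mathcal N(W)=\sum_{\nu\in\mathbb N_0^2}\frac{L^{\nu_1+\nu_2}}{\nu!}\bigl|(W,y^{\nu_1}z^{\nu_2})_m\bigr| .
\end{equation}
Proposition \ref{prop}, applied to each monomial, gives $\EE[\mathcal N(Y-f_{\alpha,\vartheta})]\lesssim R_1^{-1}$. By Theorem \ref{th1}, $\Delta^{\alpha-\widehat\alpha}=1+\Op(R_2^{-1})$. Therefore
\[
\mathcal N(W)\le\Delta^{\alpha-\widehat\alpha}\mathcal N(Y-f_{\alpha,\vartheta})+\ee^{2L}\sup_D\bigl|\Delta^{\alpha-\widehat\alpha}f_{\alpha,\vartheta}-f_{\widehat\alpha,\vartheta}\bigr|=\Op(R_2^{-1}).
\]
By \eqref{basic}--\eqref{upper}, $|\widehat\vartheta-\vartheta|\lesssim\mathcal N(W)=\Op(R_2^{-1})$. \qed

\subsection{Proof of Theorem \ref{th3}}
In this subsection $h=\Delta_n\asymp1/n$, $\tau_i=t_i^n$ and $K=n$. We abbreviate $x=x_\ell$, $\lambda=\lambda_\ell$ and $\mu=\mu_\ell$. As [D2] implies [D1], we assume [D1]. Then $\rho\to0$, and in particular $M\to\infty$. We measure the error of $\widehat x$ in the norm
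\[
\|v\|_{n,\epsilon}^2=\frac1n\sum_{i=0}^nv(\tau_i)^2+\frac n{1+n\epsilon^2}\sum_{i=1}^n(\DD_iv)^2 .
\]

\begin{lem}\label{lem_x}
$\|\widehat x-x\|_{n,\epsilon}=\Op(\rho)$.
\end{lem}

\begin{proof}
Lemma \ref{lem_time}-(2), (3) gives $\sum_i\EE[(\DD_iX^c)^2]\lesssim(1+n\epsilon^2)\mathcal E_{\underline\alpha}(c)$. Together with Lemma \ref{lem_time}-(1) and $(1-\ee^{-\lambda_lh})/\lambda_l\le h\land\lambda_l^{-1}$, this yields
\begin{equation}\label{norm}
\EE\|X^c\|_{n,\epsilon}^2\lesssim\sum_lc_l^2\bigl(1\land n|l|^{-2-2\underline\alpha}\bigr).
\end{equation}
Introduce the grid inner product
\[
\langle f,g\rangle_M=\frac1{M_1M_2}\sum_{j=1}^{M_1}\sum_{k=1}^{M_2}(fg)(y_j,z_k)\,\ee^{\kappa y_j+\eta z_k},
\]
and divide $\mathbb N^2$ into the blocks $\mathcal B_p=\{l:\ p_aM_a<l_a\le(p_a+1)M_a,\ a=1,2\}$, $p\in\mathbb N_0^2$. For integers $k,k'$,
\[
\frac2{M_a}\sum_{j=1}^{M_a}\sin\frac{\pi kj}{M_a}\sin\frac{\pi k'j}{M_a}=\mb 1_{\{k-k'\in2M_a\mathbb Z\}}-\mb 1_{\{k+k'\in2M_a\mathbb Z\}} .
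\]
So within each block the $e_l$ are orthogonal for $\langle\cdot,\cdot\rangle_M$, with norms $1$ or $0$.

Let $g$ be a deterministic function on the grid. Then $\langle X,g\rangle_M=X^c$ with $c_l=\langle e_l,g\rangle_M$, and Bessel's inequality gives $\sum_{l\in\mathcal B_p}c_l^2\le\langle g,g\rangle_M$ for every $p$. Moreover, $|l|\ge M|p|$ on $\mathcal B_p$, and $\sum_{p\ne0}|p|^{-2-2\underline\alpha}<\infty$. Hence the blocks with $p\ne0$ contribute $\OO(nM^{-2})\langle g,g\rangle_M$ to \eqref{norm}. The block $\mathcal B_0$ contributes at most $\langle g,g\rangle_M$. For $g=e_\ell$ and $M>|\ell|$, the part of $X^c$ coming from $\mathcal B_0$ is exactly $x$. Since $n/M^2\to0$, we conclude that
\begin{equation}\label{alias}
\EE\bigl\|\langle X,g\rangle_M\bigr\|_{n,\epsilon}\lesssim\max|g|,\qquad
\EE\bigl\|\langle X,e_\ell\rangle_M-x\bigr\|_{n,\epsilon}\lesssim\frac{\sqrt n}M .
\end{equation}

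For $\nu\in\mathbb N_0^2$, define the deterministic function
\[
g_\nu(y_j,z_k)=M_1M_2\iint_{D_{j,k}}y^{\nu_1}z^{\nu_2}e_\ell(y,z)\,\ee^{\kappa(y-y_j)+\eta(z-z_k)}\dd y\dd z .
\]
On the grid, $|g_\nu|\lesssim1$ uniformly in $\nu$, and $|g_0-e_\ell|\lesssim1/M$. Expanding the exponential in \eqref{xhat} around $(\kappa,\eta)$ gives
\[
\widehat x-x=\bigl(\langle X,e_\ell\rangle_M-x\bigr)+\langle X,g_0-e_\ell\rangle_M
+\sum_{\nu\ne0}\frac{(\widehat\kappa-\kappa)^{\nu_1}(\widehat\eta-\eta)^{\nu_2}}{2^{\nu_1+\nu_2}\nu!}\langle X,g_\nu\rangle_M .
\]
By \eqref{alias}, the first two terms have norm $\Op(\sqrt n/M)$. When $|\widehat\vartheta-\vartheta|\le1$, the norm of the third is at most
\[
|\widehat\vartheta-\vartheta|\sum_\nu\frac1{\nu!}\bigl\|\langle X,g_\nu\rangle_M\bigr\|_{n,\epsilon}.
\]
The series has bounded expectation by \eqref{alias}, so this is $\Op(R_2^{-1})$ by Theorem \ref{th2}.
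\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{th3}]
Put $\zeta=\rho(1+\sqrt n\,\epsilon)$. Condition [D1] gives $\zeta\to0$ and $\zeta/(\sqrt n\,\epsilon)\to0$, and [D2] says that $\zeta/\epsilon\to0$.

\emph{Step 1: the exact autoregression.} Let $q=\ee^{-\lambda h}$ and $\sigma^2=\epsilon^2s_n(\lambda)\mu^{-\alpha}\asymp\epsilon^2/n$. Define vectors in $\mathbb R^n$ by
\[
\mb x_i=x(\tau_{i-1}),\qquad \bxi_i=x(\tau_i)-qx(\tau_{i-1}),\qquad \mb m_i=\EE[\mb x_i]=q^{i-1}x(0).
\]
By [A2], $|\mb m|\asymp\sqrt n$. Summing the geometric series gives, more precisely,
\begin{equation}\label{info}
\frac{\sigma}{h|\mb m|}=\frac{s_n(\lambda)}h\cdot\frac{\epsilon}{\sqrt{G(\mathcal T_n)}}=(1+\oo(1))\frac{\epsilon}{\sqrt{G(\mathcal T_n)}} .
\end{equation}
By \eqref{OU}, $\bxi$ has the law $\mathrm N(0,\sigma^2I_n)$. Hence $|\bxi|=\Op(\epsilon)$, and by rotation invariance
\[
Z=\frac{\bxi\cdot\mb m}{\sigma|\mb m|}\qquad\text{and}\qquad\chi=\frac{|\bxi|^2}{\sigma^2}-Z^2
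\]
are independent, with the laws $\mathrm N(0,1)$ and $\chi^2_{n-1}$. Since $\bxi_i$ is independent of the path up to time $\tau_{i-1}$,
\begin{equation}\label{small}
\EE|\mb x-\mb m|^2\lesssim n\epsilon^2,\qquad
\EE\bigl[(\bxi\cdot(\mb x-\mb m))^2\bigr]=\sigma^2\EE|\mb x-\mb m|^2\lesssim\epsilon^4 .
\end{equation}

\emph{Step 2: replacing $x$ by $\widehat x$.} Define $\widehat{\mb x}$ and $\widehat\bxi$ in the same way from $\widehat x$, still with the true $q$. Since $\widehat\bxi_i-\bxi_i=\DD_i(\widehat x-x)+(1-q)(\widehat{\mb x}_i-\mb x_i)$, Lemma \ref{lem_x} gives
\begin{equation}\label{pert}
|\widehat{\mb x}-\mb x|=\Op(\sqrt n\,\rho),\qquad|\widehat\bxi-\bxi|=\Op(\zeta/\sqrt n).
\end{equation}
By \eqref{small}, \eqref{pert} and the Schwarz inequality, $|\widehat{\mb x}|/|\mb m|\pto1$ and
\begin{equation}\label{score}
\widehat\bxi\cdot\widehat{\mb x}
=\bxi\cdot\mb m+\bxi\cdot(\mb x-\mb m)+\bxi\cdot(\widehat{\mb x}-\mb x)+(\widehat\bxi-\bxi)\cdot\widehat{\mb x}
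=\sigma|\mb m|Z+\Op(\epsilon^2+\zeta).
\end{equation}
In particular, $\widehat\bxi\cdot\widehat{\mb x}=\Op(\epsilon+\zeta)$.

\emph{Step 3: explicit minimization.} The substitution $q'=\ee^{-\lambda'h}$, $\sigma'^2=\epsilon^2s_n(\lambda')(\mu')^{-\widehat\alpha}$ is injective. Up to an additive constant, it turns $V(\lambda',\mu')$ into
\begin{equation}\label{AR}
\frac{|\widehat\bxi-(q'-q)\widehat{\mb x}|^2}{\sigma'^2}+n\log\sigma'^2
=\frac{n\widetilde\sigma^2+(q'-\widetilde q)^2|\widehat{\mb x}|^2}{\sigma'^2}+n\log\sigma'^2,
\end{equation}
where
\[
\widetilde q=q+\frac{\widehat\bxi\cdot\widehat{\mb x}}{|\widehat{\mb x}|^2},\qquad
n\widetilde\sigma^2=|\widehat\bxi|^2-\frac{(\widehat\bxi\cdot\widehat{\mb x})^2}{|\widehat{\mb x}|^2}.
\]
If $\widehat{\mb x}\neq0$ and $\widetilde\sigma^2>0$, then $(\widetilde q,\widetilde\sigma^2)$ is the unique minimizer of \eqref{AR} over $\mathbb R\times(0,\infty)$. By \eqref{info}, \eqref{pert} and \eqref{score},
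\begin{equation}\label{ols}
\frac{\widetilde q-q}h=\frac{\epsilon Z}{\sqrt{G(\mathcal T_n)}}+\op(\epsilon)+\Op(\zeta),\qquad
\frac{\widetilde\sigma^2}{\sigma^2}=\frac\chi n+\Op\Bigl(\frac\zeta{\sqrt n\,\epsilon}+\frac1n\Bigr).
\end{equation}
Thus $0<\widetilde q<1$ and $\widetilde\sigma^2>0$ with probability tending to one, and we may undo the substitution:
\[
\widetilde\lambda=-h^{-1}\log\widetilde q,\qquad
\widetilde\mu=\bigl(\epsilon^2s_n(\widetilde\lambda)/\widetilde\sigma^2\bigr)^{1/\widehat\alpha}.
\]
The first part of \eqref{ols} and $q\to1$ give
\begin{equation}\label{lam}
\widetilde\lambda-\lambda=-\frac{\epsilon Z}{\sqrt{G(\mathcal T_n)}}+\op(\epsilon)+\Op(\zeta).
\end{equation}
Next, $|\log(s_n(\lambda')/h)|\le2\lambda'h$ for all $\lambda'>0$, and $R_1^{-1}\le\rho\le\zeta/(\sqrt n\,\epsilon)$. So Theorem \ref{th1} and the second part of \eqref{ols} give
\begin{equation}\label{mu}
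\widehat\alpha\log\frac{\widetilde\mu}\mu
=-\log\frac{\widetilde\sigma^2}{\sigma^2}+\log\frac{s_n(\widetilde\lambda)}{s_n(\lambda)}-(\widehat\alpha-\alpha)\log\mu
=-\log\frac\chi n+\Op\Bigl(\frac\zeta{\sqrt n\,\epsilon}+\frac1n\Bigr).
\end{equation}

\emph{Step 4: conclusion.} By \eqref{lam} and \eqref{mu}, $(\widetilde\lambda,\widetilde\mu)\pto(\lambda,\mu)$. With probability tending to one, $(\widetilde\lambda,\widetilde\mu)$ therefore lies in $\Xi_\lambda\times\Xi_\mu$, and then it equals $(\widehat\lambda,\widehat\mu)$. By Theorem \ref{th2} and $R_2^{-1}\le\zeta$,
\[
\widehat\theta_0-\theta_0=-(\widehat\lambda-\lambda)+\Op(\zeta),\qquad\widehat\mu_0-\mu_0=\widehat\mu-\mu .
\]
This proves consistency. Under [D2] we have $\zeta=\oo(\epsilon)$, and \eqref{lam} and \eqref{mu} become
\[
\epsilon^{-1}\sqrt{G(\mathcal T_n)}\,(\widehat\theta_0-\theta_0)=Z+\op(1),\qquad
\sqrt{nH}\,(\widehat\mu_0-\mu_0)=-\frac{\chi-n}{\sqrt{2n}}+\op(1).
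\]
Since $Z$ and $\chi$ are independent and $(\chi-n)/\sqrt{2n}\dto\mathrm N(0,1)$, we obtain \eqref{clt}.
\end{proof}

\begin{rmk}
The consistency assertion also holds if $(\lambda,\mu)$ lies on the boundary of $\Xi_\lambda\times\Xi_\mu$. Let $(\widehat q,\widehat\sigma^2)$ correspond to $(\widehat\lambda,\widehat\mu)$. Replacing $\widehat\lambda$ by $\lambda$ changes $\widehat\sigma^2$ by a factor $1+\OO(1/n)$. So $V(\widehat\lambda,\widehat\mu)\le V(\lambda,\widehat\mu)$ and \eqref{AR} give $|\widehat q-\widetilde q|\lesssim|q-\widetilde q|+\Op(\epsilon/n)$, whence $\widehat\lambda\pto\lambda$. Likewise, $V(\widehat\lambda,\widehat\mu)\le V(\lambda,\mu)$ gives $w-1-\log w=\op(1)$ for $w=\widetilde\sigma^2/\widehat\sigma^2$, whence $\widehat\mu\pto\mu$. The proof of Theorem \ref{th2} uses only that $\vartheta\in\Xi_\vartheta$.
\end{rmk}

\subsection{Auxiliary results}

The first lemma identifies the constant in Lemma \ref{lem_space}. As in that proof, $\psi_r(t)=2(p_t(0)-p_t(r))=(1-\ee^{-r^2/(4t)})/\sqrt{\pi t}$.

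\begin{lem}\label{lem_phi}
For $\beta\in(0,3)$ and $v>0$,
\begin{equation}\label{phi2}
\phi_{r,\beta}(v)=\frac1{\Gamma(\beta)}\int_0^1\!\!\int_0^\infty s^{\beta-1}\psi_r(s+vu)^2\dd s\dd u .
\end{equation}
The function $(\beta,v)\mapsto\phi_{r,\beta}(v)$ is positive and $C^1$, and $\pd_v\phi_{r,\beta}(v)<0$.
\end{lem}

\begin{proof}
The definition of $J_0$ and the product formula for cosines give
\[
B(x)=\frac1{2\pi}\int_0^{2\pi}\bigl(1-\cos(x\cos\varphi)\bigr)\bigl(1-\cos(x\sin\varphi)\bigr)\dd\varphi .
\]
Hence $0<B(x)\lesssim x^4\land1$ for $x>0$. Squaring $\psi_r(t)=\pi^{-1}\int_{\mathbb R}\ee^{-t\xi^2}(1-\cos r\xi)\dd\xi$ and passing to polar coordinates, we get $\psi_r(t)^2=\frac2\pi\int_0^\infty\ee^{-tx^2}B(rx)x\dd x$. By Tonelli's theorem, the right side of \eqref{phi2} equals
\[
\frac2\pi\int_0^\infty x^{1-2\beta}B(rx)\Bigl(\int_0^1\ee^{-vux^2}\dd u\Bigr)\dd x
=\frac2{\pi v}\int_0^\infty\frac{1-\ee^{-vx^2}}{x^{1+2\beta}}B(rx)\dd x .
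\]
Rescaling $x$ by $\sqrt v$ turns this into \eqref{phi}. The integrand on the left and its first derivatives in $(\beta,v)$ are $\OO\bigl((1+|\log x|)(x^{5-2\beta}\land x^{-1-2\beta})\bigr)$, locally uniformly in $(\beta,v)$. By dominated convergence the integral is $C^1$ and may be differentiated under the integral sign. The integrand is positive and its derivative in $v$ is negative.
\end{proof}

The second lemma shows that the balance conditions of \cite{TKU}, listed in Remark \ref{rmk1}, imply ours.

\begin{lem}\label{lem_bal}
{\rm[C1]-(ii)} and {\rm[C2]-(i)} imply {\rm[D1]}. Together with {\rm[C1]-(iii)}, they imply {\rm[D2]}.
\end{lem}

\begin{proof}
We have $M^{(2\alpha_0)\tand2}\lesssim M^2$ and
\[
n^2=(n^3\epsilon^2)^{2/3}(\epsilon^{-4})^{1/3},\qquad n\epsilon^{-2}=(n^3\epsilon^2)^{1/3}(\epsilon^{-4})^{2/3}.
\]
So [C2]-(i) gives $(n+\epsilon^{-2})n/M^2\to0$, which accounts for the term $\sqrt n/M$ of $\rho$ in both [D1] and [D2]. Since $\Delta_n^{\alpha\tand1}\gtrsim1/n$, [C1]-(ii) gives $(n+(n\epsilon^2)^{-1})/R_2^2\to0$. This completes [D1]. The only further requirement in [D2] is $\epsilon^{-2}/R_2^2\to0$, which is [C1]-(iii).
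\end{proof}

\begin{thebibliography}{99}

\bibitem{BT}
Bibinger, M. and Trabs, M. (2020).
Volatility estimation for stochastic PDEs using high-frequency observations.
{\em Stochastic Processes and their Applications}, 130(5), 3005--3052.

\bibitem{Bos}
Bossert, P. (2024).
Parameter estimation for second-order SPDEs in multiple space dimensions.
{\em Statistical Inference for Stochastic Processes}, 27(3), 485--583.

\bibitem{Chong}
Chong, C. (2020).
High-frequency analysis of parabolic stochastic PDEs.
{\em The Annals of Statistics}, 48(2), 1143--1167.

\bibitem{Cia}
Cialenco, I. (2018).
Statistical inference for SPDEs: an overview.
{\em Statistical Inference for Stochastic Processes}, 21(2), 309--329.

\bibitem{DG}
Davie, A.M. and Gaines, J.G. (2001).
Convergence of numerical schemes for the solution of parabolic stochastic partial differential equations.
{\em Mathematics of Computation}, 70(233), 121--134.

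\bibitem{Hil}
Hildebrandt, F. (2020).
On generating fully discrete samples of the stochastic heat equation on an interval.
arXiv:2001.03403.

\bibitem{HT}
Hildebrandt, F. and Trabs, M. (2021).
Parameter estimation for SPDEs based on discrete observations in time and space.
{\em Electronic Journal of Statistics}, 15(1), 2716--2776.

\bibitem{HKR}
H\"ubner, M., Khasminskii, R., and Rozovskii, B.L. (1993).
Two examples of parameter estimation for stochastic partial differential equations.
In {\em Stochastic Processes}, 149--160. Springer.

\bibitem{North}
North, G.R., Wang, J., and Genton, M.G. (2011).
Correlation models for temperature fields.
{\em Journal of Climate}, 24(22), 5850--5862.

\bibitem{PO}
Piterbarg, L. and Ostrovskii, A. (1997).
{\em Advection and Diffusion in Random Media: Implications for Sea Surface Temperature Anomalies}. Springer.

\bibitem{TKU23}
Tonaki, Y., Kaino, Y., and Uchida, M. (2023).
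Parameter estimation for linear parabolic SPDEs in two space dimensions based on high frequency data.
{\em Scandinavian Journal of Statistics}, 50(4), 1568--1589.

\bibitem{TKU24}
Tonaki, Y., Kaino, Y., and Uchida, M. (2024).
Parameter estimation for a linear parabolic SPDE model in two space dimensions with a small noise.
{\em Statistical Inference for Stochastic Processes}, 27(1), 123--179.

\bibitem{TKU25}
Tonaki, Y., Kaino, Y., and Uchida, M. (2025).
Parametric estimation for linear parabolic SPDEs in two space dimensions based on temporal and spatial increments.
{\em Metrika}, 88(5), 601--656.

\bibitem{TKU26a}
Tonaki, Y., Kaino, Y., and Uchida, M. (2026).
Small dispersion asymptotics for an SPDE in two space dimensions using triple increments.
{\em Journal of Statistical Planning and Inference}, 241, 106333.

\bibitem{TKU26b}
Tonaki, Y., Kaino, Y., and Uchida, M. (2026).
Estimation for linear parabolic SPDEs in two space dimensions with unknown damping parameters.
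{\em Japanese Journal of Statistics and Data Science}. arXiv:2504.09872.

\bibitem{TKU}
Tonaki, Y., Kaino, Y., and Uchida, M. (2026).
Small noise asymptotics for linear parabolic SPDEs in two space dimensions with unknown damping factors.
arXiv:2609.11162.

\bibitem{vdG}
van de Geer, S. (2000).
{\em Empirical Processes in M-Estimation}. Cambridge University Press.

\end{thebibliography}
\end{document}
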